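\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\def\R{\mathbb{R}}
\def\OO{\mathcal{O}}
\def\OT{\widetilde{\mathcal{O}}}
\def\LL{\mathcal{L}}
\def\F{\mathcal{F}}
\def\p{\mathbf{p}}
\def\f{\mathbf{f}}
\def\eps{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{Optimal Rates for Non-convex Robust Optimization\\ over Multiple Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider training one smooth non-convex model against the worst of $K$ domains from stochastic losses and gradients. Qian et al.\ bounded the squared gradient norm of the model and the average regret of the adversarial distribution by $\OO(T^{-1/3})$. We improve these bounds to $\OT(T^{-2/3})$ and $\OT(T^{-1/2})$ simultaneously, without a regularizer. We then turn to the harder task of finding a single $\eps$-stationary point of the worst-domain loss, for which the best previous complexity is $\OO(\eps^{-5})$. For every fixed $K\ge2$, we show that its oracle complexity is
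\[\widetilde\Theta\big(\eps^{-4}+\eps^{-5+8/(K+1)}\big).\]
The exponent is therefore $4$ for two to seven domains, and it increases toward $5$ afterwards. The algorithm avoids measuring the losses precisely by searching over the possible errors of a coarse estimate. The matching lower bound holds for all randomized algorithms, including those that reuse examples.
\end{abstract}

\section{Introduction}

A model that serves several populations is often judged by the one it serves worst. Training on pooled data gives no control over that population, since a small or difficult domain contributes little to the average loss. A natural remedy is to minimize the largest of the $K$ domain risks. This is a game between the model and an adversary who chooses a distribution over the domains.

Qian et al.~\cite{qian} analyzed this game for smooth non-convex losses. Their main theorem states that, after $T$ stochastic iterations, the average squared gradient norm of the model and the average regret of the adversary are both $\OO(T^{-1/3})$. Variance-reduced methods for composite optimization later reached $\OO(T^{-2/5})$, and did so at a single point rather than on average~\cite{zx,tpn}. Equivalently, they find an $\eps$-stationary point with $\OO(\eps^{-5})$ queries. To our knowledge, this bound has been neither improved nor shown to be necessary, even for two domains.

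The cost $\eps^{-5}$ comes from the loss values. To decide which domains are currently the worst, these methods keep every risk accurate to $\eps^2$ along a path of length $1/\eps$. In this work, we show that a coarser estimate is enough. Up to a common shift, its error is a vector with only $K-1$ coordinates, so the algorithm can try the possible corrections. Either some correction leads to a decrease too large to be explained by the error, or every correction yields a candidate point and one of the candidates is stationary. Organizing this search carefully gives the optimal complexity for each fixed $K\ge 2$. For the averaged criterion of \cite{qian}, a separate and simpler algorithm is faster still. Table~\ref{ta} lists the rates.

\begin{table}[ht]
\centering\small
\caption{Rates after $T$ queries for fixed $K$. ``Average'' is the criterion of \cite{qian}. ``Single pair'' asks for both bounds at one point. The last two rows are optimal up to logarithmic factors for the larger of the two errors.}\label{ta}
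\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|l|}\hline
Result&Criterion&Squared gradient&Adversary's error\\\hline
\cite[Theorem 1]{qian}&Average&$\OO(T^{-1/3})$&$\OO(T^{-1/3})$\\\hline
\cite{zx,tpn}&Single pair&$\OO(T^{-2/5})$&$\OO(T^{-2/5})$\\\hline\hline
Theorem~\ref{thm:avg}&Average&$\OT(T^{-2/3})$&$\OT(T^{-1/2})$\\\hline
Theorem~\ref{thm:upper}, $2\le K\le7$&Single pair&$\OT(T^{-1/2})$&$\OT(T^{-1/2})$\\\hline
Theorem~\ref{thm:upper}, $K\ge7$&Single pair&$\OT(T^{-\frac{2K+2}{5K-3}})$&$\OT(T^{-\frac{2K+2}{5K-3}})$\\\hline
\end{tabular}
\end{table}

\section{Related Work}

The problem is now commonly called group distributionally robust optimization~\cite{sagawa}. For non-convex losses, \cite{chen17} reduced it to an approximate global minimization oracle, and \cite{qian} replaced that oracle by stochastic gradients. The faster rates in \cite{qian} require either a strongly concave regularizer, which changes the objective, or a near-optimal adversary at every iteration. General stochastic non-convex--concave methods need $\OT(\eps^{-6})$ queries~\cite{rafique,sapd}. Matching lower bounds for zero-respecting algorithms were proved recently, first under bounded variance~\cite{wu} and then with variance reduction allowed~\cite{song}. Those bounds concern general concave inner problems and do not apply to a maximum of $K$ risks.

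The closest work treats the objective as a non-smooth convex function of a smooth expectation. Zhang and Xiao~\cite{zx} and Tran-Dinh, Pham and Nguyen~\cite{tpn} use $\OO(\eps^{-5})$ loss evaluations and $\OO(\eps^{-3})$ gradient evaluations, and the maximum of expectations is one of the examples in \cite{zx}. Smoothing methods give the same exponent $5$~\cite{tln,sonex}. We lower the total number of evaluations under the second-moment assumptions of \cite{tln}.

Several of our tools are borrowed. Estimating differences along a path comes from SARAH and SPIDER~\cite{sarah,spider}, and multi-scale versions appear in \cite{snvrg,asi}. The first-order corrected loss estimate is that of \cite{zx}. The linearized minimax step is classical~\cite{madsen}. Theorem~\ref{thm:avg} uses the principle that a player who moves a lot has negative regret, which \cite{anag} exploited for optimistic mirror descent in bimatrix games. The lower bound hides a chain along random directions, as in \cite{ws,carmon,arjevani}. What we add is the search over corrections, the sweep that accounts for their drift, and a hard instance in which noisy loss values locate the entrance to each link of the chain.

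\section{Optimal Rates over Multiple Domains}

Let $\ell(W;\zeta)$ be the loss of a model $W\in\R^d$ on an example $\zeta$. The risk of domain $k$ is $f_k(W)=E_k[\ell(W;\zeta)]$, where $E_k$ is the expectation over that domain. With $\f=(f_1,\dots,f_K)^\top$ and $\Delta$ the simplex in $\R^K$, the problem is
\[\min_W\F(W),\qquad \F(W)=\max_{\p\in\Delta}\LL(\p,W),\qquad \LL(\p,W)=\p^\top\f(W).\]
A \emph{query} specifies a point $W$ and one example from each domain, either freshly drawn or used before. It returns their losses and gradients at $W$. Examples are accessible only through queries. An iteration of \cite{qian} with mini-batch size $m$ costs $m$ queries.

\begin{assumption}\label{as}
Each $\ell(\cdot;\zeta)$ is continuously differentiable, $E_k[\nabla\ell]=\nabla f_k$, and $\F(0)-\inf\F\le1$. For all $k,W,W'$,
\[\mathrm{Var}_k\,\ell(W;\zeta)\le1,\quad E_k\|\nabla\ell(W;\zeta)\|^2\le1,\quad E_k\|\nabla\ell(W;\zeta)-\nabla\ell(W';\zeta)\|^2\le\|W-W'\|^2.\]
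\end{assumption}

In particular, each $f_k$ is $1$-Lipschitz and $1$-smooth. A bounded smooth loss with bounded gradients satisfies the assumption after division by a constant. This is the setting of \cite{qian}, except that we state the bounds for all $W$ and they state them along the iterates. The notation $\OT$ hides factors polylogarithmic in $K$, the inverse accuracies and the inverse failure probability. No upper bound depends on $d$. Proofs are in the appendix.

A \emph{state} $(W,u,G)$ consists of a point and estimates $u_k$ of $f_k(W)$ and $G_k$ of $\nabla f_k(W)$. It is \emph{$\eta$-accurate} if all $2K$ errors are at most $\eta$. Both algorithms rely on a standard form of variance reduction.

\begin{lemma}\label{lem:track}
Let $\eta\le1$. Along an adaptively chosen path of $S$ steps, each of length at most $r$, we can maintain $\eta$-accurate states with high probability using $\OT(S+(1+Sr)/\eta^2)$ queries.
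\end{lemma}

\subsection{Faster Convergence on Average}

We begin with the criterion of \cite{qian}. Let $\Psi(b)=\log\sum_ke^{b_k}$, so that $\nabla\Psi$ is the softmax map. Alg.~\ref{alg:avg} runs multiplicative weights with a constant step-size and includes the current loss in the exponent. Each change of the distribution can undo some progress of the model. The same change also lowers the regret, so the algorithm can stop once the changes add up to about $\log K$.

\begin{algorithm}[ht]
\caption{Implicit Multiplicative Weights with Early Stopping}\label{alg:avg}
\begin{algorithmic}
\STATE Set $\Lambda=\log K+2$, $\bar n=\lceil\Lambda/\delta\rceil$, $\eta=\min\{\eps/8,\,1/(2\sqrt{\bar n})\}$, $W=0$, $b_0=0$
\STATE Maintain an $\eta$-accurate state $(W,u,G)$ by Lemma~\ref{lem:track}
\FOR{$t=1$ {\bfseries to} $\bar n$}
\WHILE{$\|g\|>\eps/2$, where $\p=\nabla\Psi(b_{t-1}+u)$ and $g=\sum_kp_kG_k$}
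\STATE $W\gets W-(\eps/8)\,g/\|g\|$
\ENDWHILE
\STATE Record $(W_t,\p_t,u_t)=(W,\p,u)$ and $V_t=\mathrm{KL}(\p_t\,\|\,\nabla\Psi(b_{t-1}))$
\STATE Let $v_t\in\R^K$ average $\OT(\bar n)$ fresh losses per domain at $W_t$, and set $b_t=b_{t-1}+v_t$
\STATE Leave the loop if $V_1+\dots+V_t\ge\Lambda$
\ENDFOR
\RETURN the recorded pairs $(W_t,\p_t)$, $t=1,\dots,n$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:avg}
Let Assumption~\ref{as} hold with $\ell\in[0,1]$, and let $\eps,\delta,\beta\in(0,1)$. With probability at least $1-\beta$, Alg.~\ref{alg:avg} makes $\OT(\eps^{-3}+\delta^{-2})$ queries and its output satisfies
\[\max_{t\le n}\|\nabla_W\LL(\p_t,W_t)\|\le\eps,\qquad \frac1n\sum_t\LL(\p_t,W_t)\ge\max_{\p\in\Delta}\frac1n\sum_t\LL(\p,W_t)-\delta.\]
\end{thm}

\paragraph{Remark} With a budget of $T$ queries, the two quantities in \cite[Theorem 1]{qian}, averaged over the returned pairs, are $\OT(T^{-2/3})$ and $\OT(T^{-1/2})$. Taking $\beta=1/T$ gives the same bounds in expectation. The first is the rate of variance-reduced methods on a single domain~\cite{spider}. The second is optimal up to logarithmic factors. Indeed, take two domains whose losses are Bernoulli variables independent of $W$, with means $1/2$ and $1/2\pm3\delta$. Regret at most $\delta$ reveals the sign, which takes $\Omega(\delta^{-2})$ examples.

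\subsection{Convergence of a Single Model}

Small average regret does not imply that any one $\p_t$ is a good response to $W_t$. Since only one model is deployed, we now ask for both conditions at one point.

\begin{definition}
A pair $(W,\p)$ is $\eps$-stationary if $\|\nabla_W\LL(\p,W)\|\le\eps$ and $\F(W)-\LL(\p,W)\le\eps^2$.
\end{definition}

This implies the usual criterion~\cite{dd} based on the Moreau envelope $\F_{1/2}(W)=\min_Y\{\F(Y)+\|Y-W\|^2\}$. If the minimizer $Y$ is at distance $t$ from $W$, then
\[\F(W)-t^2\ge\F(Y)\ge\LL(\p,Y)\ge\F(W)-\eps^2-\eps t-t^2/2.\]
Hence $t\le3\eps$ and $\|\nabla\F_{1/2}(W)\|=2t\le6\eps$. The prox-linear gradient mapping used in \cite{zx} is equivalent to the Moreau gradient up to constants~\cite{dp}.

We may assume $K\ge7$, because repeating a domain leaves $\F$ unchanged and the weights of its copies can be merged at the end. For $\eps\in(0,1)$, set
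\begin{gather*}
s=\eps/3,\qquad M=s^{-4/(K+1)},\qquad J=\lceil\log_2(1/(Ms))\rceil,\qquad r_j=2^js,\qquad r=r_J,\\
h=s^2/(2J),\qquad\alpha=h/8,\qquad\eta=\alpha/r.
\end{gather*}
Along the main path we keep only $\eta$-accurate states, which is coarser than $\eps^2$ by a factor of roughly $M$. For such a state, let $c=u-\f(W)$ be its unknown error. The \emph{true correction} is
\[\theta^*=c_K\mathbf 1-c\in[-2\eta,2\eta]^{K-1}\times\{0\},\]
since $u+\theta^*$ equals $\f(W)$ up to a common shift.

\paragraph{Searching one layer.} For $|a|\le2\eta$, consider the layer of corrections $\Theta_a=\{a\}\times[-2\eta,2\eta]^{K-2}\times\{0\}$. Let $m\ge0$ be the least integer with $2^mh\ge4\eta$. For $j<m$, the \emph{boxes of level $j$} are the dyadic subcubes of $\Theta_a$ with side $2^{j-m}4\eta\le2^jh$. For $j\ge m$, the only box of level $j$ is $\Theta_a$. The children of a box are the boxes of the next lower level inside it, and boxes of level $0$ are \emph{cells}. A cell is \emph{open} until a pair is stored in it. A box is open if it contains an open cell.

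During the search, states are moved in a way that nearly preserves $c$. Given $(W,u,G)$ and a point $W'$ with $\|W'-W\|\le r_j$, a \emph{level-$j$ transport} uses fresh examples to estimate
\begin{align*}
A_k&\approx E_k[\nabla\ell(W';\zeta)-\nabla\ell(W;\zeta)]&&\text{to accuracy }\alpha/r_j,\\
R_k&\approx E_k[\ell(W';\zeta)-\ell(W;\zeta)-\langle\nabla\ell(W;\zeta),W'-W\rangle]&&\text{to accuracy }\alpha.
\end{align*}
It returns the state at $W'$ with $G_k'=G_k+A_k$ and $u_k'=u_k+\langle G_k,W'-W\rangle+R_k$. Alg.~\ref{alg:search} combines two moves of level $j-1$ into one move of level $j$. Long transports are expensive, but the recursion makes them rare.

\begin{algorithm}[ht]
\caption{$\textsc{Search}(j,Q,(W,u,G))$ for an open box $Q$ of level $j$ with center $\theta$}\label{alg:search}
\begin{algorithmic}
\IF{$j=0$}
\STATE Let $v=u+\theta$, and let $y$ minimize $\max_k(v_k+\langle G_k,y\rangle)$ over $\|y\|\le s$
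\STATE If the minimum is at most $\max_kv_k-2s^2$, {\bfseries return} $W+y$
\STATE Let $\p\in\Delta$ maximize $\p^\top v-s\|\sum_kp_kG_k\|$; store $(W,\p)$ in $Q$; {\bfseries return} \textsc{fail}
\ENDIF
\STATE $X\gets(W,u,G)$
\WHILE{$Q$ has an open child $Q'$}
\STATE $W'\gets\textsc{Search}(j-1,Q',X)$
\STATE If this is the first success in this loop, $X\gets$ level-$(j-1)$ transport of $(W,u,G)$ to $W'$
\STATE If this is the second success in this loop, {\bfseries return} $W'$
\ENDWHILE
\RETURN \textsc{fail}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Let $(W,u,G)$ be $\eta$-accurate with true correction $\theta^*$, and let all cells of $\Theta_a$ be open. With high probability, $\textsc{Search}(J,\Theta_a,(W,u,G))$ makes $\OT(M^{K-2})$ queries and one of the following holds.
\begin{enumerate}
\item It returns $W'$ with $\|W'-W\|\le r$ and $\F(W')\le\F(W)-rs/8$.
\item It fails after storing a pair in every cell. The pair in a cell with center $\theta$ is $\eps$-stationary whenever $\|\theta-\theta^*\|_\infty\le3h$.
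\end{enumerate}
\end{lemma}

\paragraph{Sweeping the layers.} Searching all layers after every move would lose a factor of $M$. Alg.~\ref{alg:sweep} makes a single sweep over the whole run. It raises $a$ after a failure. After a move, it adjusts $a$ for the change of $\theta_1^*$ and then lowers it by the largest possible error of that adjustment. As a result, $a$ can pass $\theta^*_1$ only at a failure, when candidates have been stored for the entire layer.

\begin{algorithm}[ht]
\caption{Robust Optimization by Sweeping Corrections}\label{alg:sweep}
\begin{algorithmic}
\STATE Set $W=0$ and $a=-2\eta$; obtain an $\eta$-accurate state $(W,u,G)$ by Lemma~\ref{lem:track}
\WHILE{$a\le2\eta$}
\STATE $W'\gets\textsc{Search}(J,\Theta_a,(W,u,G))$, starting with all cells open
\IF{the search failed}
\STATE Append $(W,u,a)$ and the stored pairs to a list of records; $a\gets a+h$
\ELSE
\STATE Let $\tilde u$ be the loss estimate from a level-$J$ transport of $(W,u,G)$ to $W'$
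\STATE Obtain an $\eta$-accurate state $(W',u',G')$ by extending the path of Lemma~\ref{lem:track}
\STATE $a\gets\max\{-2\eta,\ a+(\tilde u_1-u_1')-(\tilde u_K-u_K')-4\alpha\}$;\quad $(W,u,G)\gets(W',u',G')$
\ENDIF
\ENDWHILE
\STATE To \emph{test} a record, estimate $\f(W)$ to accuracy $h/2$, giving $\hat\theta$ with $\|\hat\theta-\theta^*\|_\infty\le h$. The record is \emph{high} if $a-\hat\theta_1>-2h$ and \emph{low} otherwise
\STATE By bisection, find a high record that is first in the list or directly follows a low record
\RETURN its pair from the cell containing the projection of $\hat\theta$ onto its layer
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{as} hold, let $K\ge2$ and $\eps,\beta\in(0,1)$, and put
\[\kappa_K=\max\Big\{4,\ 5-\frac8{K+1}\Big\}.\]
With probability at least $1-\beta$, Alg.~\ref{alg:sweep} makes $\OT(\eps^{-\kappa_K})$ queries and returns an $\eps$-stationary pair.
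\end{thm}

\paragraph{Remark} Tracking the main path costs $\eps^{-5}/M^2$, and the searches cost $M^{K-1}/\eps$. Our choice of $M$ balances the two. The risks are measured to accuracy of order $\eps^2$ only in the logarithmically many final tests.

\subsection{A Matching Lower Bound}

The exponent $\kappa_K$ cannot be improved, even if we ask only for a small Moreau gradient.

\begin{thm}\label{thm:lower}
For every $K\ge2$ there is $c_K>0$ such that the following holds for all sufficiently small $\eps$. Suppose that a randomized algorithm makes at most $T$ queries and, on every instance satisfying Assumption~\ref{as} in any dimension, returns $W$ with $\|\nabla\F_{1/2}(W)\|\le\eps$ with probability at least $2/3$. Then $T\ge c_K\,\eps^{-\kappa_K}$.
\end{thm}

\paragraph{Remark} For $K\ge7$, the hard instance is a chain of about $1/\eps$ gates. Each gate opens at one of about $M^{K-1}$ positions, which must be found either by trial or from noisy loss values. In the hard instances the noise is bounded, and every individual loss is Lipschitz and smooth, although it grows linearly at infinity. Since $\kappa_K\to5$, the exponent $5$ of \cite{zx,tpn} is the best one that holds for all $K$.

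\section{Conclusion}

We improved both rates in the main theorem of \cite{qian}, and determined the oracle complexity of finding a stationary model for every fixed $K\ge2$ up to logarithmic factors. These results concern the number of queries. Alg.~\ref{alg:sweep} stores many candidates, and we have not tested either algorithm empirically. Reaching the optimal rate with little memory, and finding the sharp dependence on the noise and smoothness constants, are left for future work.

\section{Appendix}

We use the median-of-means bound of \cite{minsker}. If a random vector $Z$ in a Euclidean space has $E\|Z-EZ\|^2\le\sigma^2$, then $\OO((1+\sigma^2/a^2)\log(2/\beta'))$ independent copies give an estimate within $a$ of $EZ$ with probability at least $1-\beta'$. Every estimate ``to accuracy $a$'' is computed in this way from fresh examples, so the guarantee holds conditionally on the past. If $\|W'-W\|\le t$, then Assumption~\ref{as} and Minkowski's inequality along the segment give
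\begin{equation}\label{eq:mom}
E_k|\ell(W')-\ell(W)|^2\le t^2,\qquad E_k|\ell(W')-\ell(W)-\langle\nabla\ell(W),W'-W\rangle|^2\le t^4/4.
\end{equation}
As long as all estimates are accurate, the arguments below bound their number by some $P$ that is polynomial in $K$ and the inverse accuracies. We take $\beta'=\beta/(2P)$ and abort a run that exceeds its query bound. All estimates are then accurate with probability at least $1-\beta/2$. The upper bounds are proved on this event.

\subsection{Proof of Lemma~\ref{lem:track}}
\begin{proof}
Let the path be $W_0,\dots,W_S$, and let $I\ge0$ be the least integer with $2^Ir\ge1$. All estimates in this proof have accuracy $\eta/(I+1)$. If $2^I$ divides $t$, estimate the risks and gradients at $W_t$ directly. Otherwise let $2^i$ be the largest power of two dividing $t$. Estimate the changes from $W_{t-2^i}$ to $W_t$ and add them to the state at $W_{t-2^i}$. Each state is a sum of at most $I+1$ estimates, so it is $\eta$-accurate.

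There are at most $1+Sr$ direct estimates, each costing $\OT(\eta^{-2})$. Each $i<I$ occurs at most $S/2^i$ times and, by Eqn.~\ref{eq:mom} and Assumption~\ref{as}, costs $\OT(1+4^ir^2/\eta^2)$ each time. Since $2^ir<1$, these costs sum to $\OT(S+Sr/\eta^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}
\begin{proof}
Write $\nu=\bar n^{-1/2}$ and $\f_t=\f(W_t)$, and let $e_k$ be the $k$-th unit vector. Take the batch size for $v_t$ to be a sufficiently large constant times $\bar n\log(K\bar n/\beta)$. Apply the Hoeffding--Azuma inequality to the individual queries. With probability at least $1-\beta/2$, for all $t$ and $k$,
\begin{equation}\label{eq:noise}
\|v_t-\f_t\|_\infty\le\nu/2,\qquad\Big|\sum_{i\le t}(e_k-\p_i)^\top(v_i-\f_i)\Big|\le1.
\end{equation}
Thus $d_t=v_t-u_t$ has $\|d_t\|_\infty\le\nu$. The exit condition of the inner loop gives $\|\nabla_W\LL(\p_t,W_t)\|\le\eps/2+\eta\le\eps$.

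Let $a_t=b_{t-1}+u_t$, so that $\p_t=\nabla\Psi(a_t)$, and define
\[D_t(y)=\Psi(a_t+y)-\Psi(a_t)-\p_t^\top y=\int_0^1(1-\lambda)\,\mathrm{Var}_{k\sim\nabla\Psi(a_t+\lambda y)}(y_k)\,d\lambda.\]
Then $V_t=D_t(-u_t)$ and $0\le D_t(y)\le\|y\|_\infty^2/2$. If $\|y\|_\infty\le2$, the distributions in the integral are within a factor $e^4$ of $\p_t$ in every coordinate. In that case $D_t(y)$ and $\mathrm{Var}_{\p_t}(y)$ agree up to absolute constant factors.

\emph{Regret.} Since $b_t=a_t+d_t$ and $b_{t-1}=a_t-u_t$,
\[\Psi(b_t)-\Psi(b_{t-1})=\p_t^\top v_t+D_t(d_t)-V_t.\]
Sum over $t$ and use $\Psi(b_n)\ge\max_kb_{n,k}$, $\Psi(0)=\log K$, $n\nu^2\le1$ and Eqn.~\ref{eq:noise}. This gives
\[\max_k\sum_{t\le n}(e_k-\p_t)^\top\f_t\le\Lambda-\sum_{t\le n}V_t.\]
If the algorithm stops early, the right side is at most $0$. Otherwise $n=\bar n$ and it is at most $\Lambda\le n\delta$.

\emph{Number of steps.} The function $H_t(W)=\Psi(b_{t-1}+\f(W))-\Psi(b_{t-1})$ takes values in $[0,1]$. The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence $H_t$ is $2$-smooth, and $\|g-\nabla H_t(W)\|\le2\eta\le\eps/4$ in the inner loop. Each step therefore lowers $H_t$ by at least $(\eps/8)(\eps/4)-(\eps/8)^2=\eps^2/64$. Between consecutive stages,
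\begin{align*}
H_{t+1}(W_t)-H_t(W_t)&=D_t(d_t+\f_t)-D_t(d_t)-D_t(\f_t-u_t)+V_t\\
&\le D_t(d_t+\f_t)+V_t=\OO(V_t+\nu^2).
\end{align*}
The last bound follows from $\|d_t+\f_t-u_t\|_\infty\le2\nu$ and the comparison with the variance, applied to $d_t+\f_t$ and to $-u_t$. Since $\sum_{t<n}V_t<\Lambda$, these increases total $\OO(\Lambda)$. So there are $\OO(\Lambda/\eps^2)$ steps.

By Lemma~\ref{lem:track}, tracking costs $\OT(\eps^{-3}+\eps^{-1}\delta^{-1})$. The batches $v_t$ cost $\OT(\delta^{-2})$. Finally, $\eps^{-1}\delta^{-1}\le\eps^{-2}+\delta^{-2}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:search}}
\begin{proof}
We have $M^{K+1}=s^{-4}$, and $K\ge7$ gives $M^2s\le1$. Together with $4\eta/h=1/(2r)$, this yields
\begin{equation}\label{eq:par}
1/M\le r\le2/M,\qquad s\le r^2,\qquad\eta\le rs/16,\qquad2^m\le M\le2^J,\qquad16^J\le16M^{K-3}.
\end{equation}
Throughout the proof, $c$ is the error of the state passed to the top call. For a correction $\theta$, define $\phi_\theta(W)=\max_k(f_k(W)+c_k+\theta_k)$.

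\emph{Accuracy.} We claim that the input of every call of level $j$ satisfies
\begin{equation}\label{eq:inv}
\max_k\|G_k-\nabla f_k(W)\|\le2\alpha/r_j,\qquad\|u-\f(W)-c\|_\infty\le2(J-j)\alpha.
\end{equation}
We also claim that a successful call of level $j$ moves by at most $r_j$. The second claim is immediate by induction, since such a move consists of two moves of level $j-1$. Eqn.~\ref{eq:inv} holds for $j=J$ because $\eta=\alpha/r_J$. A call of level $j$ passes on either its own input or one level-$(j-1)$ transport of that input. After the transport, the gradient error is at most $2\alpha/r_j+\alpha/r_{j-1}=2\alpha/r_{j-1}$. The loss error changes by at most $r_{j-1}\cdot2\alpha/r_j+\alpha=2\alpha$. This proves Eqn.~\ref{eq:inv}.

\emph{Level $0$.} Here the two errors in Eqn.~\ref{eq:inv} are at most $s/8$ and $s^2/8$. If the call succeeds, smoothness gives
\[\phi_\theta(W+y)\le\max_k(v_k+\langle G_k,y\rangle)+\tfrac34s^2\le\max_kv_k-\tfrac54s^2\le\phi_\theta(W)-s^2.\]
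By the minimax theorem, the minimum over $y$ in Alg.~\ref{alg:search} equals the maximum over $\p$. So if the call fails, the stored $\p$ satisfies
\[\big(\max_kv_k-\p^\top v\big)+s\Big\|\sum_kp_kG_k\Big\|<2s^2.\]
Both terms are non-negative. Hence $\|\nabla_W\LL(\p,W)\|\le3s=\eps$ and $\phi_\theta(W)-\p^\top(\f(W)+c+\theta)\le3s^2$. Suppose that $\|\theta-\theta^*\|_\infty\le3h$. Since $c+\theta^*$ is a multiple of $\mathbf 1$, we get $\F(W)-\LL(\p,W)\le3s^2+6h\le\eps^2$. A call fails only when its box has no open cell, so the second alternative of the lemma follows.

\emph{Progress.} We show that a successful call of level $j$ on a box with center $\theta$ lowers $\phi_\theta$ by at least $2^j(s^2-jh)$. The case $j=0$ was just proved. For $j\ge1$, the center $\theta'$ of a child has $\|\theta'-\theta\|_\infty\le2^{j-2}h$, so $|\phi_{\theta'}-\phi_\theta|\le2^{j-2}h$ everywhere. Each of the two consecutive moves therefore lowers $\phi_\theta$ by at least
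\[2^{j-1}(s^2-(j-1)h)-2^{j-1}h=2^{j-1}(s^2-jh),\]
which completes the induction. At level $J$ the decrease is at least $rs/2$. Since $|\phi_\theta-\F|\le3\eta$, Eqn.~\ref{eq:par} shows that $\F$ decreases by at least $rs/2-6\eta\ge rs/8$.

\emph{Cost.} There are $N_j\le\max\{1,(M/2^j)^{K-2}\}$ boxes of level $j$, and each has at most one failing call. Let $S_j$ count the successful calls of level $j$. A successful call has two successful subcalls, and a failing call has at most one. Thus $S_J\le1$ and $S_{j-1}\le2S_j+N_j$, which gives $2^jS_j\le2^J+\sum_{i=j+1}^J2^iN_i$. Multiplying by $8^j$ and using $K-2\ge4$,
\[16^jS_j\le16^J+\sum_{i=j+1}^J16^iN_i\le(J+1)\max\{16^J,M^{K-2}\}=\OT(M^{K-2}).\]
Only transports make queries, and there are at most $S_j$ of level $j$. By Eqn.~\ref{eq:mom} and Assumption~\ref{as}, each costs $\OT(1+r_j^4/\alpha^2)=\OT(16^j)$. Summing over $j$ proves the bound.
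\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
For the current state of the main loop, let $e=a-\theta_1^*=a+c_1-c_K$. Initially $e\le0$. Before every search $|e|\le4\eta$, and when the loop ends $e>0$. A failure raises $e$ by exactly $h$.

Consider a success, and put $\tilde c=\tilde u-\f(W')$ and $c'=u'-\f(W')$. The transport gives $\|\tilde c-c\|_\infty\le r\eta+\alpha=2\alpha$. Since $\tilde u-u'=\tilde c-c'$, the second argument of the maximum in the update of $a$ corresponds to the new value
\[a+\tilde c_1-\tilde c_K-4\alpha\in[e-8\alpha,\,e]=[e-h,\,e]\]
of $e$. The first argument corresponds to $-2\eta+c_1'-c_K'\le0$. Hence the value $e'$ after a success satisfies
\begin{equation}\label{eq:drift}
e-h\le e'\le\max\{e,0\}.
\end{equation}

\emph{Cost.} By Lemma~\ref{lem:search}, the number of successes is $S\le8/(rs)\le8M/s$. By Eqn.~\ref{eq:drift} and $|e|\le4\eta$, the number of failures is at most $S+8\eta/h+1\le S+M+1$. So the loop ends after $\OO(M/s)$ searches. These searches and the level-$J$ transports cost $\OT(M^{K-1}/s)$. We have $Sr\le8/s$ and $\eta^{-2}=\OT(s^{-4}M^{-2})=\OT(M^{K-1})$, so tracking by Lemma~\ref{lem:track} has the same cost. The bisection makes $\OO(\log(M/s))$ tests, each costing $\OT(s^{-4})$. The total is
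\[\OT\big(M^{K-1}/s+s^{-4}\big)=\OT\big(\eps^{-5+8/(K+1)}\big)\qquad(K\ge7).\]
For fewer domains, padding to seven costs a constant factor and gives $\OT(\eps^{-4})$.

\emph{Correctness.} Let $e_1,\dots,e_q$ be the values of $e$ in the records. By Eqn.~\ref{eq:drift}, successes alone cannot make $e$ positive. Therefore $q\ge1$, $e_1\le0$ and $e_{i+1}\le\max\{e_i+h,0\}$. The final value of $e$ is positive and at most $\max\{e_q+h,0\}$, so $e_q>-h$.

A test measures $e_i$ to within $h$. Thus the last record is high, and bisection finds a record $i$ of the required kind. Since it is high, $e_i>-3h$. If $i>1$, then record $i-1$ is low and $e_{i-1}\le-h$. In either case $e_i\le0$. So the center of the selected cell is within $3h$ of $\theta^*$ in the first coordinate, and within $h+h/2$ in the others. By Lemma~\ref{lem:search}, the returned pair is $\eps$-stationary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
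\begin{proof}
Notation in this proof is independent of the algorithms, and constants may depend on $K$. The subdifferential $\partial\F(Y)$ consists of the vectors $\nabla_W\LL(\p,Y)$ with $\p$ supported on the domains of largest risk at $Y$. If $\|\nabla\F_{1/2}(W)\|\le\eps$, then the minimizer $Y$ in the definition of $\F_{1/2}(W)$ satisfies
\begin{equation}\label{eq:prox}
\|Y-W\|\le\eps/2,\qquad\mathrm{dist}(0,\partial\F(Y))\le\eps.
\end{equation}
We also use the following fact. A random sign with mean $\mu$ has KL-divergence at most $\mu^2$ from a fair sign. By Pinsker's inequality, $n$ independent signs with means in $[-\mu,\mu]$ are within total variation $\mu\sqrt n$ of $n$ fair signs.

\emph{The bound $\eps^{-4}$.} Let $d=1$ and $\tau=2\eps$. The first domain has loss $\tau W+\xi$, where $\xi$ is a sign with mean $\pm2\tau^2$. The other domains have loss $-\tau W$. Assumption~\ref{as} holds, and $|\F'|=\tau>\eps$ except at $W=\mp\tau$. By Eqn.~\ref{eq:prox}, a correct output determines the sign of the mean. This requires $\Omega(\tau^{-4})$ queries and settles $K\le7$. From now on $K\ge7$.

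\emph{Construction.} For small $\tau>0$, let
\[N=\lfloor1/\tau\rfloor,\qquad M=\lfloor\tau^{-4/(K+1)}\rfloor,\qquad R=\tau^{-2}.\]
The model is $W=(w,z)$, with $w=(w_1,\dots,w_N)\in(\R^D)^N$ and $z\in\R^{K-1}$. The dimension $D$ is chosen below. For $i\le N$, draw $v_i\in\{\pm D^{-1/2}\}^D$ and $z_i\in\tau\{1,\dots,M\}^{K-1}$ uniformly and independently. Write $x_i=\langle v_i,w_i\rangle$.

Let $a_1,\dots,a_{K-1}$ be the standard basis of $\R^{K-1}$, and let $a_K=-\sum_{k<K}a_k$. An example of domain $k$ is a pair $(k,\xi)$, where $\xi\in\{\pm1\}^N$ has independent coordinates with means $-\tau\langle a_k,z_i\rangle$. These means are bounded in absolute value by $\mu=K\tau^2M\le K\tau^{3/2}$.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
\begin{align*}
A(t)&=\int_0^t\big(1-\chi(2|t'|/\tau)\big)\chi(t')\,dt',& B(t,y)&=t\,\chi(|t|)\,\chi(4\|y\|),\\
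Q_i&=\{x:x_j\ge1\text{ for }j<i,\ x_i\le1/4\},&\psi_i(x)&=\chi(8\,\mathrm{dist}(x,Q_i)).
\end{align*}
Let $\rho(w)=\|w\|^2/(2R)$ for $\|w\|\le R$, and $\rho(w)=\|w\|-R/2$ otherwise. Put $\lambda=1/(4K\sup\|\nabla B\|)\le1/(4K)$. The loss is
\begin{align*}
\ell(W;k,\xi)&=\rho(w)+\tau\langle a_k,z\rangle+\chi(\|w\|/R)\,\Phi(x,z;\xi),\\
\Phi(x,z;\xi)&=-\tau\sum_{i=1}^NA(x_i)+\sum_{i=1}^N\psi_i(x)\Big[\xi_i-\lambda\tau^2B\Big(\frac{x_i}\tau,\frac{z-z_i}\tau\Big)\Big].
\end{align*}
We call the $i$-th term of the second sum \emph{gate $i$}.

\emph{Regularity.} The sets $Q_i$ are convex and at mutual distance at least $3/4$. So the $\psi_i$ have disjoint supports, and their gradients are bounded and Lipschitz with absolute constants. Also $0\le A'\le1$, $|A''|=\OO(1/\tau)$, $A\le2$ and $|A(t)|\le|t|$. It follows that $|\Phi|\le\sqrt\tau\|w\|+2$, and that $\nabla\Phi$ is bounded and Lipschitz with constants $\OO(1)$. The cutoff $\chi(\|w\|/R)$ is supported on $\|w\|\le2R$, and its first two derivatives are $\OO(1/R)$ and $\OO(1/R^2)$. Hence every loss is $\OO(1)$-Lipschitz, $\OO(1)$-smooth and within $2$ of its mean.

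Since $\sum_ka_k=0$, we have $\F\ge\frac1K\sum_kf_k\ge-2-\OO(\tau^2)$, while $\F(0)=\OO(\tau)$. So $\ell/C$ satisfies Assumption~\ref{as} for a constant $C$ independent of $\tau$ and $D$. We use the instance $\ell/C$ with $\tau=4C\eps/\lambda$, and compute below with $\ell$ itself.

\emph{Location of stationary points.} We claim that every element of $\partial\F(W)$ has norm at least $\lambda\tau/2$ if $\|w\|\ge R$ or $x_N<1$.

Suppose that $\|w\|\ge R$. Then $\|\nabla\rho\|=1$. In every domain, the mean of $\Phi$ has absolute value at most $\sqrt\tau\|w\|+\OO(\tau)$ and gradient of norm $\OO(\sqrt\tau)$. So the remaining terms of $f_k$ have gradient of norm $\OO(\sqrt\tau)$, and the claim holds.

Suppose now that $\|w\|<R$, and let $i$ be the first index with $x_i<1$. Let $\partial_i$ denote the derivative along $v_i$ in the block $w_i$. Then $\partial_i\rho=x_i/R\le\tau^2$. There are three cases.
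\begin{itemize}
\item If $|x_i|\ge\tau$, then $A'(x_i)=1$. For every $k$,
\[\partial_if_k\le\tau^2-\tau+\OO(\mu+\tau^2)+\tau/(4K)\le-\tau/2.\]
\item If $|x_i|<\tau$ and $z=z_i$, then $x\in Q_i$, so $\psi_i=1$ near $x$ and the other gates vanish. Since $B(t,0)=t$ for $|t|\le1$, we get $\partial_if_k\le\tau^2-\lambda\tau\le-\lambda\tau/2$ for every $k$.
\item If $|x_i|<\tau$ and $z\ne z_i$, then again $\psi_i=1$ near $x$. So $f_k$ is $\tau\langle a_k,z-z_i\rangle$ plus a term independent of $k$. These $K$ numbers sum to zero and are not all zero, so some domain is not maximal. A distribution $\p$ on the maximal domains thus has one zero entry and one entry of at least $1/K$. Consequently $\sum_kp_ka_k=(p_k-p_K)_{k<K}$ has norm at least $1/(2K)$, and $\|\nabla_z\LL(\p,W)\|\ge\tau/(2K)-\tau/(4K)\ge\lambda\tau$.
\end{itemize}
This proves the claim. After division by $C$, the bound becomes $2\eps$. By Eqn.~\ref{eq:prox}, every correct output therefore has
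\begin{equation}\label{eq:goal}
\|w\|<2R\quad\text{and}\quad x_N>1/2.
\end{equation}

\emph{The gates must be opened in order.} Treat the output as query $T+1$. We run the algorithm against a modified oracle that proceeds in phases $1,\dots,N$. A query in phase $i$ is a \emph{hit} if $\|z-z_i\|<\tau/2$, and the phase ends once a hit has been answered. In phase $i$, the oracle answers with $\Phi$ modified as follows. It deletes the terms $A(x_j)$ for $j\ge i$ and the gates $j>i$, and it replaces $\psi_i(x)$ by $\psi_i(x_1,\dots,x_{i-1},0,\dots,0)$. After phase $N$ it answers truthfully.

Call a query in phase $i$ \emph{regular} if $\|w\|\ge2R$, or if $|x_j|<\tau/2$ for all $j\ge i$. On a regular query, the modified and true oracles return the same values and gradients.

Unless a query in phase $i$ is a hit, the $B$-term of gate $i$ vanishes together with its gradient. The answer then depends only on the query, on $(v_j,z_j)_{j<i}$, and on the signs $\xi_j$ with $j\le i$. Hence the queries up to and including the last one of phase $j$ are independent of $v_j$. By Hoeffding's inequality, some query in phases $1,\dots,N$ is irregular with probability at most
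\[2N(T+1)\exp\big(-D\tau^2/(32R^2)\big).\]
We choose $D$ so that this is at most $1/10$. Outside this event, the modified and true runs coincide.

\emph{Each gate takes many queries.} Condition on the randomness of the algorithm and, for all $j<i$, on $v_j$, $z_j$ and the $j$-th signs of all examples. This fixes the modified run up to the start of phase $i$, and $z_i$ remains uniform. Consider the next $n$ queries, continuing the run with the $B$-term of gate $i$ omitted. This continuation agrees with the modified run up to the first hit.

Each query involves at most one new $i$-th sign per domain, whether or not the example was used before. So these $n$ queries are determined by $nK$ signs, which are independent given $z_i$ and have means in $[-\mu,\mu]$. If the signs were fair, the queries would be independent of $z_i$, and each would be a hit with probability at most $M^{1-K}$. Therefore phase $i$ ends within $n$ queries with probability at most
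\[nM^{1-K}+\mu\sqrt{nK}.\]
Both $M^{K-1}$ and $\mu^{-2}$ are $\Omega(\tau^{-4+8/(K+1)})$. So this probability is at most $1/20$ for some $n=\Omega(\tau^{-4+8/(K+1)})$.

By Markov's inequality, the probability that at least $N/2$ phases end within $n$ queries each is at most $1/10$. Suppose that $T+1\le Nn/2$. With probability at least $4/5$, the true output is then a regular query in one of the phases $1,\dots,N$, and so it violates Eqn.~\ref{eq:goal}. By averaging, the algorithm succeeds with probability at most $1/5$ for some fixed choice of $(v_i,z_i)_{i\le N}$. Hence $T+1>Nn/2=\Omega(\eps^{-5+8/(K+1)})$.
\end{proof}

\end{document}
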